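# AN ANDERSON–RUBIN THEOREM FOR NONLINEAR FACTOR MODELS WITH UNKNOWN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifiability proofs for latent causal discovery and deep generative models usually begin by removing the observation noise, whose law they assume to be known. In linear Gaussian factor analysis, the row-deletion condition of Anderson and Rubin makes this assumption unnecessary. We prove that the same condition, imposed on the Jacobian of the decoder at a single point, makes it unnecessary in nonlinear models. The decoder may be any map definable in an o-minimal structure, such as a network with the usual activations, whose signal has no discrete ambiguity along a site axis. The latent density is arbitrary, and every site has its own unknown noise law with an almost everywhere nonzero characteristic function. No moment, tail or non-Gaussianity condition is needed. The condition cannot be weakened, since every matrix that violates it is the Jacobian of an unidentified model. In particular, $2D+1$ generic linear readouts of a network with $D$ latents identify both signal and noise. For incidence-structured spatial factors, a second anchor per mode replaces the known noise law.

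## 1 INTRODUCTION

Latent causal discovery explains $L$ observed sites by $D$ latent variables through a model $X=f(Z)+\varepsilon$. Its identifiability theory mostly concerns the noiseless signal $f(Z)$. The step from $X$ to $f(Z)$ is a deconvolution, and it is taken by assuming a known noise law (Khemakhem et al., 2020).

The incidence-structured spatial factors of Anonymous (2027) are a recent example. Anchor and bridge sites identify their latents under unknown site-specific observation maps. All compared models must nevertheless share one known noise law, so the response of a sensor may be unknown while the distribution of its error may not. The assumption matters. Without it, the anchor and bridge conditions do not even determine the correlation of two latents (Section 5).

For linear Gaussian models, Anderson & Rubin (1956) showed that redundancy among the sites identifies the noise. It suffices that, after any row of the loading matrix is deleted, the remaining rows contain two disjoint bases. Results beyond that setting need a linear decoder, a single latent, light tails, or given groups of sites that each determine the latents globally (Section 2).

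We show that the condition of Anderson and Rubin governs the nonlinear, nonparametric problem as well. The proof adds independent copies of the true signal and of a competing signal. Their sum lies on a set of dimension at most $2D<L$, and this forces the ratio of the two noise characteristic functions at some sites to extend to the complex plane. Earlier arguments obtain such an extension from light tails, while ours obtains it from dimension. Our contributions are:

- Identifiability of the noise laws, the signal law and the latent dimension from a rank condition at one point, without tail assumptions (Theorem 1);
- An exact characterization of the loading matrices for which post-nonlinear factor models identify their noise under every latent density (Theorem 2);
- Removal of the known-noise assumption for generic neural decoders with $L\ge 2D+1$, and for incidence-structured factors with two anchors per mode (Corollaries 1 and 2).

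## 2 RELATED WORK

**Linear models.** Kotlarski (1967) identifies unknown noise laws from repeated measurements, and Ben-Moshe (2018) treats dependent factors with known linear loadings. With an unknown slope, two measurements of one Gaussian latent do not suffice (Reiersøl, 1950). Generic Gaussian models need fewer than $2D+1$ sites (Bekker & ten Berge, 1997). Our statements hold for every latent density.

**Deconvolution with unknown noise.** The closest work is that of Gassiat et al. (2022). They allow any noise with two independent blocks. Besides a dependence condition, they require the Laplace transform of the signal to have order less than two, which excludes Gaussian tails. Hälvä et al. (2021) reach order less than three for dependent signals with no Gaussian component. We use more independence in the noise and no tail condition. Our Lemma 5 runs the argument of Gassiat et al. on zeros and poles after a localization that makes it available for arbitrary tails. Schennach & Hu (2013) treat one latent and two sites under regularity conditions and classify the exceptions.

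**Nonlinear factor analysis.** Lyu & Fu (2022) identify noiseless post-nonlinear mixtures. Moran & Krishnan (2026) identify Gaussian noise variances from parallel anchors. Hu & Schennach (2008) and Zheng et al. (2025) consider noise that need not be additive. They assume bounded densities and a common split of the sites into three groups, two of which determine the latents globally in both compared models. We assume no split and place no rank condition on the competitor. For instance, Theorem 1 covers $f(z)=(z^2,(z-1)^2,(z-2)^2)$, where no site determines $z$.

**Tools.** Eliminating an unknown filter by cross-multiplication is standard in blind deconvolution (Xu et al., 1995) and is also used by Gassiat et al. The factorization of exponential polynomials goes back to Ritt (1927). The lift in Lemma 1 is the varifold of geometric measure theory.

## 3 PROBLEM SETUP

**Generative model.** Let $V$ be a set of $L$ sites. A model $\theta$ consists of a latent vector $Z\in\mathbb R^D$, a decoder $f:\mathbb R^D\to\mathbb R^V$ and noise laws $\nu_v$, with

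$$X=S+\varepsilon,\qquad S=f(Z),\qquad \varepsilon_v\sim\nu_v. \tag{1}$$

We call $S$ the *signal*. We write $x_I$ for the coordinates in $I\subseteq V$, $x_{-v}$ for all coordinates but $v$, and $\varphi_\lambda$ for the Fourier transform of a measure $\lambda$. Two models are *observationally equivalent* when they give $X$ the same law. Hats mark the competing model.

**Definable maps.** Fix an o-minimal structure on the real field (van den Dries, 1998), and call its sets and maps *definable*. The reader may take everything described by first-order formulas in real constants, arithmetic, inequalities and $\exp$ (Wilkie, 1996). This contains every finite network built from ReLU, tanh, sigmoid, softplus, softmax and layer normalization. A larger structure contains GELU as well (Speissegger, 1999).

**Standing assumptions.** A model is *admissible* when the following hold.

- **(B0)** The $\varepsilon_v$ are independent of each other and of $Z$, and each $\varphi_{\nu_v}$ is nonzero almost everywhere.
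- **(B1)** $Z$ has a Lebesgue density.
- **(B2)** $f$ is definable.
- **(B3)** The signal is *unfolded*: for every $v$, the conditional law of $S_v$ given $S_{-v}$ is almost surely either a point mass or atomless.

Nothing in the model is known, and the decoder need not be injective or continuous. Assumption (B3) excludes an unavoidable ambiguity. A fair coin added to one site can be counted as noise, or as part of a signal with two parallel sheets and the same latent dimension.

## 4 IDENTIFIABILITY

The proofs are in Appendices A to C. All results concern the population law.

**The row-deletion condition.** The condition of Anderson and Rubin on a matrix $J\in\mathbb R^{V\times D}$ reads:

**(R)** *After any one row is deleted, the remaining rows contain two disjoint bases of $\mathbb R^D$.*

By Edmonds (1965), a matrix of rank $D$ has two disjoint bases among its rows exactly when deleting any set $I$ of rows lowers its rank by at most $|I|/2$. Hence (R) is equivalent to

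$$D-\operatorname{rank}J_{V\setminus I}<|I|/2\qquad\text{for every nonempty } I\subseteq V. \tag{2}$$

**Theorem 1** (Nonlinear Anderson–Rubin theorem)**.** *Let $\theta$ and $\hat\theta$ be admissible and observationally equivalent, with $\hat D\le D$. Suppose that $f$ is $C^1$ near some point $z_0$ of the support of $Z$, and that its Jacobian at $z_0$ satisfies (R). Then $\hat D=D$, and for some $c\in\mathbb R^V$,*

$$\hat S\overset d=S+c,\qquad \hat\varepsilon\overset d=\varepsilon-c. \tag{3}$$

Thus $D$ is the smallest latent dimension that explains the data, and all admissible explanations of that dimension separate signal from noise in the same way. The bound on $\hat D$ is needed because an extra latent can absorb the noise of one site. After the shift $c$ is moved into $\hat f$, both models have the same noise law. Every identifiability theorem that assumes a shared noise law then applies to them.

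**Sharpness.** A model is *post-nonlinear* with factor $F\in\mathbb R^{V\times D}$ when $f_v(z)=g_v(F_v^\top z)$ for definable $C^2$ diffeomorphisms $g_v$ of $\mathbb R$. For these models, (B3) follows from (B1). We say that a model *identifies its noise* when (3) holds for every admissible, observationally equivalent model with $\hat D\le D$.

**Theorem 2** (Exact condition on the factor)**.** *For $F$ of rank $D$, the following are equivalent.*

1. *$F$ satisfies (R).*
2. *Every admissible post-nonlinear model with factor $F$ identifies its noise.*
3. *Every model $X=FZ+\varepsilon$ with nondegenerate Gaussian latents and independent Gaussian noise identifies its noise.*

Unknown observation maps, latent densities and noise laws therefore require no more sites than unknown Gaussian covariances already do.

**Neural decoders.** Condition (R) requires $L\ge2D+1$. From that point on, the hypotheses on the true model hold for almost every output layer.

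**Corollary 1** (Generic readouts)**.** *Assume (B0) and (B1). Let $\phi:\mathbb R^D\to\mathbb R^p$ be definable, and $C^1$ with Jacobian of rank $D$ near a point of the support of $Z$. If $L\ge2D+1$, then for almost every $C\in\mathbb R^{L\times p}$ the model with decoder $f=C\phi$ is admissible and identifies its noise.*

## 5 INCIDENCE-STRUCTURED FACTORS WITH UNKNOWN NOISE

**The model class.** In the class $\mathcal M_{\mathrm{atom}}$ of Anonymous (2027), the sites are covered by given units, and a map $\sigma$ assigns each unit to at most one of $D$ modes. The factor has rank $D$ and entries

$$F_{vd}=\sum_{e\ni v,\ \sigma(e)=d}\bar H_{ve}\,\alpha_e ,$$

where the normalized incidence weights $\bar H_{ve}$ and the amplitudes $\alpha_e$ are positive. An *anchor* of mode $d$ is a site whose only unit is assigned to $d$. A *bridge* of $d$ lies in a unit of $d$ and in a unit of another mode. The observations are $X_v^{(t)}=g_v(F_v^\top Z^{(t)})+\varepsilon_v^{(t)}$ for $t\le T$. The noise is independent across sites and times and of the latent process, and $\varepsilon_v^{(t)}$ has an unknown law $\nu_v$.

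**Corollary 2** (Two anchors replace the known noise law)**.** *Consider two post-nonlinear models with factors in $\mathcal M_{\mathrm{atom}}$ that satisfy (B0) and (B1), and whose $Z^{(t)}$ have full support. Suppose that every mode of the true model has two anchors and a bridge. If the laws of $X^{(1:T)}$ agree, then the two latent processes agree in law up to permutation, scaling and translation.*

**One anchor is not enough.** Take the units $\{1,3\}$ and $\{2,3\}$, one for each mode. For $1<s<3$, let $Z_1,Z_2$ be centered and jointly Gaussian with variances $s$ and covariance $1$. Put $S=(Z_1,Z_2,(Z_1+Z_2)/(s+1))$, and add Gaussian noise with variances $3-s$, $3-s$ and $(s-1)/(s+1)$. For every $s$, the observations have variances $3,3,1$ and all covariances equal to $1$. The latent correlation $1/s$ is therefore not identified, although each mode has an anchor and a bridge.

## 6 CONCLUSION

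The row-deletion condition separates signal from unknown additive noise in nonlinear factor models, and no weaker condition on the Jacobian does so for all latent densities. With enough redundancy among the sites, the noise law can be derived from the data instead of assumed. We use definability to make certain fibers finite, and we do not know whether Theorem 1 holds for arbitrary smooth decoders. We also give no estimation rates.

## A DEFINABLE SETS AND TAME MEASURES

A *manifold* is a definable embedded $C^1$ manifold, possibly a point. We use two groups of standard facts (van den Dries, 1998, Chapters 3, 4 and 7).

**(O1)** Images, preimages, derivatives and tangent spaces of definable objects are definable. Given finitely many definable sets and maps, the ambient space has a finite partition into connected manifolds, called *cells*, such that each set is a union of cells and each map is $C^1$ on every cell of its domain. In particular, definable sets of dimension zero are finite.

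**(O2)** Let $h$ be a definable map on a set $M$. For $j\ge0$, the set $\{y:\dim h^{-1}(y)\ge j\}$ is definable and has dimension at most $\dim M-j$, where negative dimension means empty. If all fibers have dimension at most $j$, then $\dim M\le\dim h(M)+j$.

They have two consequences.

**(O3)** Let $h$ be a definable map on a manifold $M$. Up to a set of lower dimension, $M$ is a finite disjoint union of open definable pieces, on each of which $h$ is a submersion onto a manifold.

To see this, use (O1) to pass to open pieces on which $h$ is $C^1$ of constant rank $r$. The image of such a piece has dimension $r$. Split it into cells, and keep the interiors of the preimages of the $r$-dimensional cells. By (O2), the rest has lower dimension.

**(O4)** If $h$ is $C^1$ of rank at least $r$ on a manifold, then the preimage of a definable set of dimension less than $r$ has volume zero. Indeed, locally some $r$ coordinates of $h$ form a submersion into $\mathbb R^r$, and the projection of the set to these coordinates is Lebesgue null.

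Call a finite complex measure *tame* when it is a finite sum $\lambda=\sum_i\lambda_i$, where each $\lambda_i$ is absolutely continuous with respect to the volume of a manifold $M_i$. Its *lift* $\lambda^\uparrow$ is the sum of the images of the $\lambda_i$ under $x\mapsto(x,\mathsf T_xM_i)$. This is a measure on pairs of a point and a linear subspace.

**Lemma 1** (Tame measures)**.**

*(a) Definable images of tame measures are tame. In particular, admissible signals have tame laws.*

*(b) The conditional laws of a tame probability measure given some coordinates are almost surely tame.*

*(c) The $M_i$ can be chosen disjoint. The lift does not depend on the representation, is linear, and commutes with translations.*

*Proof.* For (a) and (b), apply (O3) to the map or the coordinate projection on each $M_i$. In local coordinates a submersion is a linear projection. By Fubini's theorem, it gives an absolutely continuous image, and absolutely continuous conditional laws on almost all fibers. These fibers are manifolds.

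For (c), take cells compatible with all manifolds in finitely many given representations. Each $\lambda_i$ lives on the cells of full dimension in $M_i$, and these have the same tangent spaces as $M_i$. Every representation therefore yields the image of $\lambda$ under the map that attaches to $x$ the tangent space of its cell. Linearity and translation equivariance then follow from the definition. □

## B PROOFS

In Appendices B.1 to B.3, $I$ is a nonempty set of sites, and $\mu,\hat\mu$ are tame unfolded probability measures on $\mathbb R^I$. They satisfy $\mu*\nu=\hat\mu*\hat\nu$ for product measures $\nu,\hat\nu$ as in (B0). We represent each of $\mu,\hat\mu$ on disjoint manifolds of positive mass, with tangent spaces $\mathsf T_x$ and $\hat{\mathsf T}_{\hat x}$.

The ratio $\rho_v=\varphi_{\nu_v}/\varphi_{\hat\nu_v}$ is continuous and nonzero on a symmetric open set $O_v\ni0$ of full measure. It satisfies $\rho_v(0)=1$ and $\rho_v(-s)=\overline{\rho_v(s)}$, and

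$$\varphi_{\hat\mu}(\omega)=\varphi_\mu(\omega)\prod_{v\in I}\rho_v(\omega_v),\qquad \omega\in\prod_vO_v. \tag{4}$$

Let $S\sim\mu$ and $\hat S\sim\hat\mu$ be independent, and put $Y=S+\hat S$. Call a site $v$ *pinned* when, with positive probability, the conditional law of $Y_v$ given $Y_{-v}$ has finite support. An *exponential polynomial* is a finite sum $\sum_kc_ke^{i\gamma_ks}$ with complex coefficients and real frequencies $\gamma_k$.

### B.1 The noise ratio at a pinned site

**Lemma 2** (Exchange identity)**.** *Let $\psi_y(a,b)=\mathbb E[e^{iaS_v+ib\hat S_v}\mid Y_{-v}=y]$. For almost every $y$,*

$$\rho_v(a)\,\psi_y(a,b)=\rho_v(b)\,\psi_y(b,a)\qquad\text{for all }a,b\in O_v. \tag{5}$$

*Proof.* Write the frequency at $v$ first. By (4), the expression

$$\rho_v(a)\,\varphi_\mu(a,\omega_{-v})\,\varphi_{\hat\mu}(b,\omega_{-v})=\rho_v(a)\,\mathbb E\big[e^{iaS_v+ib\hat S_v}e^{i\omega_{-v}\cdot Y_{-v}}\big]$$

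is symmetric in $a$ and $b$ for almost every $\omega_{-v}$, and by continuity for every $\omega_{-v}$. Uniqueness of the Fourier transform gives (5) almost surely for each pair $(a,b)$. A countable dense set of pairs and the continuity of $\psi_y$ complete the proof. □

**Lemma 3** (Meromorphic extension)**.** *If $v$ is pinned, then $\rho_v=A_v/B_v$ almost everywhere, for nonzero exponential polynomials $A_v$ and $B_v$.*

*Proof.* Write $\rho=\rho_v$. Choose $y$ for which (5) holds and $Y_v$ has a finite conditional support $\Omega$. The functions

$$P_u(s)=\psi_y(s+u,s)=\mathbb E[e^{iuS_v}e^{isY_v}\mid Y_{-v}=y],\qquad Q_u(s)=\psi_y(s,s+u)$$

are exponential polynomials in $s$ with frequencies in $\Omega$. For small $u$ they are nonzero, since their values at $s=0$ are close to $1$. By (5), the increment $\kappa_u(s)=\rho(s+u)/\rho(s)$ then equals $Q_u(s)/P_u(s)$ almost everywhere.

Let $\Gamma\subset\mathbb R$ be the group generated by $\Omega$, which is free of finite rank. The exponential polynomials with frequencies in $\Gamma$ form a Laurent polynomial ring $\mathcal R$. It has unique factorization, and its units are the monomials $ce^{i\gamma s}$ with $c\ne0$. The shifts $(\tau_uP)(s)=P(s+u)$ are automorphisms of $\mathcal R$, and

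$$\kappa_{u+u'}=\kappa_u\cdot\tau_u\kappa_{u'}. \tag{6}$$

Hence $\kappa_u$ lies in the fraction field of $\mathcal R$ for every real $u$. Let $d_u$ be its divisor, the finite integer combination of primes that records its factorization.

Suppose that $\tau_u$ fixes a prime up to a unit. Shifts preserve frequencies, so the unit is constant. A prime has two distinct frequencies $\gamma,\gamma'$, and they must satisfy $u(\gamma-\gamma')\in2\pi\mathbb Z$. Only countably many $u$ therefore fix any prime. Choose $h$ such that no nonzero integer multiple of $h$ is among them. Then all $\tau_h$-orbits of primes are infinite. The symmetry of (6) in $u,u'$ gives

$$(\tau_u-1)d_h=(\tau_h-1)d_u. \tag{7}$$

The coefficients of the right side sum to zero over every $\tau_h$-orbit. The orbit sums of $d_h$ are therefore invariant under all $\tau_u$. Only finitely many of these sums are nonzero. Each orbit has infinitely many images under the $\tau_u$, because a prime has uncountably many. So all orbit sums vanish, and $d_h=(\tau_h-1)d$ for some divisor $d$. Since the orbits are infinite, $\tau_h-1$ is injective on divisors, and (7) yields $d_u=(\tau_u-1)d$ for every $u$.

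Choose $A,B\in\mathcal R$ such that $A/B$ has divisor $d$, and put $\rho_0=\rho B/A$. Then $\rho_0(s+u)/\rho_0(s)$ is a unit $c(u)e^{i\gamma(u)s}$. By (6), the map $\gamma:\mathbb R\to\Gamma$ is additive. It vanishes because $\mathbb R$ is divisible and $\Gamma$ is free. Thus $c$ is multiplicative. It is continuous at $0$ because $\rho_0$ is continuous and nonzero on an open set of full measure. It follows that $\rho=Ce^{\beta s}A/B$ for complex constants $C\neq0$ and $\beta$.

Finally, $|\rho|$ is even, so $e^{2s\operatorname{Re}\beta}|A(s)B(-s)|=|A(-s)B(s)|$. A nonzero exponential polynomial is bounded on $\mathbb R$ and tends to zero at neither end. Hence $\operatorname{Re}\beta=0$, and $Ce^{\beta s}A$ is an exponential polynomial. □

### B.2 Pinned sites exist

For $K\subseteq I$, let $\pi_K$ be the projection onto $\mathbb R^K$. Let $\mathbf e_v$ denote the coordinate vectors.

**Lemma 4** (Dimension count)**.** *Suppose that $\mu$ and $\hat\mu$ are carried by definable sets whose dimensions sum to less than $|I|$. Then there is a nonempty set $K$ of pinned sites such that, for every $v\in K$,*

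$$\Pr[\mathbf e_v\notin\pi_K\mathsf T_S]>0\qquad\text{and}\qquad\Pr[\mathbf e_v\notin\pi_K\hat{\mathsf T}_{\hat S}]>0. \tag{8}$$

*Proof.* Put $K(x,\hat x)=\{v:\mathbf e_v\notin\mathsf T_x+\hat{\mathsf T}_{\hat x}\}$. This set is nonempty by the dimension bound. Split each product of a manifold of $\mu$ and a manifold of $\hat\mu$ according to $K(x,\hat x)$, and apply (O3) to the addition map. Keep the pieces of positive probability. Their images form a definable set $\Sigma$ that contains $Y$ almost surely. Let $m=\dim\Sigma$, choose a piece $U$ whose image has dimension $m$, and let $K$ be the value of $K(x,\hat x)$ on $U$.

Fix $v\in K$. On $U$, the differential of addition has the $m$-dimensional range $\mathsf T_x+\hat{\mathsf T}_{\hat x}$, which does not contain $\mathbf e_v$. So the map $(x,\hat x)\mapsto(x+\hat x)_{-v}$ also has rank $m$. By (O2), the values of $Y_{-v}$ over which $\Sigma$ has an infinite fiber form a definable set of dimension less than $m$. By (O4), $Y_{-v}$ avoids this set almost surely on $U$. Hence $v$ is pinned.

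On $U$, the space $\mathsf T_x+\hat{\mathsf T}_{\hat x}$ contains $\mathbf e_w$ for every $w\notin K$. If $\mathbf e_v$ lay in $\pi_K\mathsf T_x$ or in $\pi_K\hat{\mathsf T}_{\hat x}$, it would therefore lie in that space too. This proves (8). □

### B.3 Removing zeros and poles

The characteristic function of the signal need not extend to complex frequencies. We condition on a tangent space, after which the signal is bounded in every normal direction.

**Lemma 5** (Localization)**.** *Let $K$ be a set of pinned sites, and let $v\in K$ satisfy (8). Then $\nu_v$ is a translate of $\hat\nu_v$.*

*Proof.* **Conditioning on the tangent space.** By Lemma 3, the products $A=\prod_{w\in K}A_w(\omega_w)$ and $B=\prod_{w\in K}B_w(\omega_w)$ are the transforms of finitely supported complex measures $\mathsf a$ and $\mathsf b$ on $\mathbb R^K$. For $\eta\in\prod_{w\notin K}O_w$, put $r(\eta)=\prod_{w\notin K}\rho_w(\eta_w)$. Let $\mu_\eta$ be the image of $e^{i\eta\cdot x_{I\setminus K}}\mu(dx)$ under $\pi_K$, and define $\hat\mu_\eta$ in the same way. Equation (4) says that

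$$\mathsf b*\hat\mu_\eta=r(\eta)\,\mathsf a*\mu_\eta.$$

Both sides are finite combinations of translates of tame measures. By Lemma 1(c), the same identity holds for the lifts. By (O3) applied to $\pi_K$, the lift of $\mu_\eta$ is the image of $e^{i\eta\cdot x_{I\setminus K}}\mu(dx)$ under $x\mapsto(x_K,\pi_K\mathsf T_x)$.

Let $\Lambda$ be the sum of the laws of the random subspaces $\pi_K\mathsf T_S$ and $\pi_K\hat{\mathsf T}_{\hat S}$. Disintegrate $\mu=\int\mu^\Pi\,\Lambda(d\Pi)$, where the finite measure $\mu^\Pi$ is carried by $\{x:\pi_K\mathsf T_x=\Pi\}$, and do the same for $\hat\mu$. Test the lifted identity against $e^{i\omega_K\cdot x_K}$ times an arbitrary bounded measurable function of the subspace. For $\Lambda$-almost every $\Pi$ this gives

$$B(\omega_K)\,\varphi_{\hat\mu^\Pi}(\omega)=A(\omega_K)\,r(\omega_{I\setminus K})\,\varphi_{\mu^\Pi}(\omega). \tag{9}$$

The identity holds first on a countable dense set of frequencies. By continuity it then holds for all $\omega$ with $\omega_w\in O_w$ for $w\notin K$.

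**Choice of the subspace.** The set $\{x:\mathbf e_v\notin\mathsf T_x\}$ meets each line parallel to $\mathbf e_v$ in at most countably many points, because on each manifold these points are isolated. For $\mu$-almost every $x$ in this set, $x_v$ is therefore an atom of the conditional law of $S_v$ given $S_{-v}=x_{-v}$. By (B3), that law is a point mass. So $x_v$ is almost everywhere a measurable function of $x_{-v}$ on this set.

Now $\mathbf e_v\notin\pi_K\mathsf T_x$ implies $\mathbf e_v\notin\mathsf T_x$. By (8), we can thus fix $\Pi$ such that (9) holds, $\mathbf e_v\notin\Pi$, $\mu^\Pi\ne0$, and $x_v$ is a function of $x_{-v}$ under $\mu^\Pi$.

Choose $\xi\in\mathbb R^K$ orthogonal to $\Pi$ with $\xi_v=1$, and extend it by zero to $\mathbb R^I$. On each manifold of $\mu$, the definable set $\{\pi_K\mathsf T_x=\Pi\}$ is a finite union of connected cells. The differential of $\xi\cdot x$ vanishes along each of them. Hence $\xi\cdot x$ takes finitely many values under $\mu^\Pi$, and likewise under $\hat\mu^\Pi$.

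**No poles.** Take $\omega$ with $\omega_v=0$, and replace $\omega$ by $\omega+z\xi$ in (9). Since $\xi$ is supported on $K$ and $\xi\cdot x$ is bounded, both sides are entire functions of $z$. So they agree on $\mathbb C$.

Suppose that $A_v/B_v$ has a pole at $\zeta$. For almost every $\omega_{-v}$, the factor $r$ and the factors $A_w(\omega_w+\zeta\xi_w)$ with $w\in K\setminus\{v\}$ are nonzero. Since $B_v$ vanishes at $\zeta$ to higher order than $A_v$, equation (9) forces

$$\int e^{i\omega_{-v}\cdot x_{-v}}\,e^{i\zeta\,\xi\cdot x}\,\mu^\Pi(dx)=0$$

for almost every $\omega_{-v}$, and by continuity for all. The nonzero finite measure $e^{i\zeta\,\xi\cdot x}\mu^\Pi$ then has image zero under $x\mapsto x_{-v}$. This is impossible, because $x_v$ is a function of $x_{-v}$.

**Conclusion.** Exchanging the two models shows that $A_v/B_v$ has no zeros either. The entire functions $A_v$ and $B_v$ have order at most one and the same zeros with multiplicity. Hadamard's factorization theorem gives $\rho_v(s)=e^{a+bs}$. From $\rho_v(0)=1$ and $\rho_v(-s)=\overline{\rho_v(s)}$ we obtain $\rho_v(s)=e^{ics}$ with $c$ real. □

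### B.4 Proof of Theorem 1

Let $V_0$ be the set of sites at which $\nu_v$ is a translate of $\hat\nu_v$. Moving these shifts into $\hat f$, we may assume $\nu_v=\hat\nu_v$ on $V_0$. Suppose that $I=V\setminus V_0$ is nonempty.

By (B0), the common noise on $V_0$ can be cancelled from the characteristic functions. This gives $(S_{V_0},X_I)\overset d=(\hat S_{V_0},\hat X_I)$. Let $\mu^y$ and $\hat\mu^y$ be the conditional laws of $S_I$ and $\hat S_I$ given the value $y$ of the signal on $V_0$. For almost every $y$ under the common law of $S_{V_0}$ and $\hat S_{V_0}$,

$$\mu^y*\bigotimes_{v\in I}\nu_v=\hat\mu^y*\bigotimes_{v\in I}\hat\nu_v.$$

Both conditional laws are almost surely tame by Lemma 1. They are also almost surely unfolded, since conditioning on $V_0$ and then on $I\setminus\{v\}$ is conditioning on $V\setminus\{v\}$.

Let $r$ be the rank of the rows $V_0$ of the Jacobian at $z_0$. By (2), $D-r<|I|/2$. The images of $f$ and $\hat f$ have dimension at most $D$. By (O2), the values $y$ over which either image has a fiber of dimension greater than $D-r$ form a definable set of dimension less than $r$. The map $f_{V_0}$ has rank at least $r$ on a neighborhood of $z_0$, and this neighborhood has positive probability. By (B1) and (O4), $S_{V_0}$ avoids the exceptional set with positive probability.

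We can therefore fix $y$ with all of the properties above, for which $\mu^y$ and $\hat\mu^y$ are carried by definable sets of dimension less than $|I|/2$. Lemmas 4 and 5 give a site $v\in I$ at which $\nu_v$ is a translate of $\hat\nu_v$. This contradicts the definition of $V_0$.

Hence $V_0=V$, and cancelling the noise gives (3). By (O4), the law of $S$ is not carried by a definable set of dimension less than $D$. So $\hat D=D$. □

## C PROOFS FOR SHARPNESS AND APPLICATIONS

**Post-nonlinear signals are unfolded.** If $F_v$ lies in the span of the other rows, then $S_v$ is a function of $S_{-v}$. Otherwise, conditioning on $S_{-v}$ fixes the projection of $Z$ to that span. By (B1), $F_v^\top Z$ then has a conditional density, so the conditional law of $S_v$ is atomless.

**Proof of Theorem 2.** The Jacobian $\operatorname{diag}(g_v')F$ satisfies (R) exactly when $F$ does. So Theorem 1 shows that statement 1 implies statement 2, of which statement 3 is a special case.

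Suppose that (R) fails. By (2), there is a nonempty $I$ such that the space $U=\{x\in\operatorname{col}F:x_{V\setminus I}=0\}$ has dimension $j\ge|I|/2$. Put $k=|I|-j\le j$. Order the sites of $I$ so that $U=\{(x,Cx):x\in\mathbb R^j\}$ for some $C\in\mathbb R^{k\times j}$. Choose $\ell>0$ so large that $Q=\ell\,\mathrm{Id}_k-CC^\top$ is positive definite, and put

$$\Delta=\begin{pmatrix}-\mathrm{Id}_j&0\\0&\ell\,\mathrm{Id}_k\end{pmatrix},\qquad R=\begin{pmatrix}-C&\mathrm{Id}_k\end{pmatrix},\qquad\hat\Sigma=\Delta R^\top Q^{-1}R\Delta,\qquad\Sigma=\hat\Sigma-\Delta.$$

For $k=0$ we read $\hat\Sigma=0$. The matrix $\hat\Sigma$ is positive semidefinite of rank $k$. Since $R\Delta R^\top=Q$, we have $\Sigma R^\top=0$, so the symmetric matrix $\Sigma$ has range in $U=\ker R$. Its upper left block is $\Phi=\mathrm{Id}_j+C^\top Q^{-1}C\succ0$. Hence $\Sigma$ is the covariance of $(Z',CZ')$ for $Z'\sim\mathcal N(0,\Phi)$.

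Complete $Z'$ by $D-j$ independent standard Gaussians that load on a complement of $U$ in $\operatorname{col}F$. The resulting signal is $FZ$ for a nondegenerate Gaussian $Z$. The competitor keeps these $D-j$ latents and replaces $Z'$ by $k$ latents that produce the covariance $\hat\Sigma$, adding unused latents to reach dimension $D$. Its signal is Gaussian and hence unfolded. On $I$ we have

$$\Sigma+\operatorname{diag}(0,\ell\,\mathrm{Id}_k)=\hat\Sigma+\operatorname{diag}(\mathrm{Id}_j,0).$$

Give the two models Gaussian noise with these diagonal covariances, increased by one at every site. They are observationally equivalent and have different noise variances, so statement 3 fails. □

**Proof of Corollary 1.** Let $J$ be the Jacobian of $\phi$ at the given point. For almost every $C$, all $D\times D$ minors of $CJ$ are nonzero. With $L\ge2D+1$ this gives (R).

For (B3) we use the Fubini argument behind almost sure embedding theorems (Barański et al., 2020). Fix $v$ and $x\in\phi(\mathbb R^D)$. Consider the pairs $(C_{-v},x')$ with $x'\in\phi(\mathbb R^D)\setminus\{x\}$ and $C_{-v}(x'-x)=0$. By (O2), they form a definable set of dimension at most

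$$D+(L-1)(p-1)<(L-1)p.$$

So for almost every $C$ no such $x'$ exists. By Fubini's theorem, for almost every $C$ this holds almost surely at $x=\phi(Z)$. Then $S_{-v}$ determines $\phi(Z)$ and hence $S_v$. The model is admissible, and Theorem 1 applies. □

**Proof of Corollary 2.** Choose two disjoint sets of sites, each with one anchor per mode. Their rows are two bases. If the deleted site is a chosen anchor of mode $d$, replace it by a bridge of $d$. A bridge is not an anchor, and its row has a nonzero $d$th entry, so two disjoint bases remain. Thus $F$ satisfies (R).

Theorem 1 at one time point identifies every $\nu_v$ up to a shift, which we move into $\hat g_v$. Cancelling the noise at all times gives $S^{(1:T)}\overset d=\hat S^{(1:T)}$.

The remainder is the known-noise conclusion of Anonymous (2027, Theorem 1), and we include a short proof. Let $B$ contain one anchor per mode, ordered so that $F_B$ is diagonal. Since $S_B^{(t)}$ has full support, $\hat F_B$ is invertible. Each of its rows belongs to a site in a single unit and has at most one nonzero entry. After relabeling the competing modes, $\hat F_B$ is therefore diagonal.

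It follows that $\Theta=\hat F_B^{-1}\circ\hat g_B^{-1}\circ g_B\circ F_B$ acts coordinatewise, and that $(\hat Z^{(t)},\hat S^{(t)})_t\overset d=(\Theta(Z^{(t)}),S^{(t)})_t$. With $h_v=\hat g_v^{-1}\circ g_v$, full support and continuity give

$$\sum_d\hat F_{vd}\,\Theta_d(z_d)=h_v(F_v^\top z)\qquad\text{for all }v\text{ and }z.$$

Let $v$ be a bridge between $d$ and $d'$. Differentiating in $z_d$ and $z_{d'}$ gives $h_v''=0$. Differentiating in $z_d$ alone then shows that $\hat F_{vd}\Theta_d'=h_v'F_{vd}$ is a nonzero constant. Every $\Theta_d$ is therefore affine with nonzero slope. □
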